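# A cube-root barrier for selective inference in pruned interaction trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective intervals for pruned interaction trees have exact conditional coverage, but they can be very wide at deep nodes. We study how much of this width is unavoidable in the Gaussian model with known variances. Consider an equal-variance trial of size $n$ and a split at depth $k$ with standard error $\omega=\sigma/d$. We construct trials with three covariates in which every interval with coverage $1-\alpha$ conditional on the retained path has width at least $(n/d^2)^{1/3}\omega$, up to a power of $\log n$, with probability at least $1-2\alpha-o(1)$. Conversely, for every mean vector and $k\le(\log n)^{3/2}$, the interval of Nakamura (2026) has width at most $n^{o(1)}\min\{2^k,(n/d^2)^{1/3}\}\omega$ with probability tending to one. This upper bound covers unadjusted contrasts with a search over all midpoints of at most $(\log n)^{3/2}$ covariates. It also covers adjusted contrasts when the number of candidates per node and a leverage constant are polylogarithmic. In these classes the existing interval has the best possible worst-case exponent, and the threshold for shrinking intervals is subgroup information $d^2=n^{2/5}$.

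## 1 Introduction

Subgroup analyses of randomized trials ask which patients respond differently to treatment. Interaction trees propose such subgroups by recursively splitting the participants on baseline covariates (Su et al., 2009). Because the outcomes choose the splits, an ordinary confidence interval for a selected interaction need not have its nominal coverage.

Conditional selective inference corrects for this choice (Lee et al., 2016). Neufeld et al. (2022) developed it for regression trees. Nakamura (2026) extended it to pruned, covariate-adjusted interaction trees with known unequal variances. Both tree papers report very wide intervals at deep nodes, and the latter explicitly leaves width without a guarantee. Sample splitting (Athey and Imbens, 2016) and randomized growth (Bakshi et al., 2024) can give shorter intervals, but they change the tree. Our question is what can be achieved for the original tree.

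Existing theory describes several causes of long intervals. A truncated-Gaussian interval has infinite expected length when its truncation set is bounded on one side (Kivaranovic and Leeb, 2021). Hoff and Tokdar (2025) prove infinite expected length for all exactly calibrated selective intervals for the winner among normal means. Infinite expectation can be caused by rare outcomes, so it does not determine typical width. Closest to our question, Ota (2026) obtains a typical inflation of order $\sqrt n$ for the lasso with Gaussian designs in proportional dimension, and shows that conditioning on the model and signs makes it unavoidable. These results do not describe the dependence on tree depth or subgroup size.

We show that a cube root governs this dependence. For equal variances, write $\omega=\sigma/d$ for the standard error of the selected interaction. Without covariate adjustment, $d^2$ is within a factor of four of the smallest treatment-by-child cell count. Theorem 1 constructs trials in which every conditionally valid procedure, including conservative and randomized ones, must inflate $\omega$ by nearly $(n/d^2)^{1/3}$ with probability at least $1-2\alpha-o(1)$.

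Theorems 2 and 3 give a matching upper bound for Nakamura's interval, up to $n^{o(1)}$, at depths up to $(\log n)^{3/2}$. Theorem 2 is a finite-sample bound for adjusted contrasts and unequal variances. It matches when its leverage constant and candidate count are polylogarithmic. Theorem 3 treats unadjusted contrasts with all midpoints of at most $(\log n)^{3/2}$ covariates. In these settings, intervals shrink when $d^2$ exceeds $n^{2/5}$ by a power of $n$. When $d^2$ is smaller by a power of $n$, conditional validity can force them to diverge.

The lower bound uses a standard change of measure and the familiar device of letting a tree send missing values to either child (Twala et al., 2008). The upper bound borrows the observation that many linearly independent near ties are improbable, as in the smoothed analysis of local search (Etscheid and Röglin, 2017). Its counting argument follows the proof of Kraft's inequality. The new structural fact is that two competing splits can pass a near tie to their descendants only by dividing a treatment arm into almost disjoint parts.

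Section 2 specifies the tree and the width problem. Section 3 gives the construction, Section 4 states the results, and Section 5 discusses their limits. Appendix A contains the proofs.

## 2 Problem setup and interaction trees

### 2.1 Trial setting and split contrasts

We use the model and procedure of Nakamura (2026). Baseline covariates $X_i\in\mathbb R^p$ and assignments $A_i\in\{0,1\}$ are held fixed. The following assumption is in force throughout.

**Assumption 1 (Known diagonal covariance).** The outcomes satisfy $Y\sim N_n(\mu,\sigma^2V)$, where $\mu\in\mathbb R^n$ is arbitrary. The scale $\sigma$ and the positive diagonal matrix $V$ are known.

Put $w_i=1/V_{ii}$, $w(S)=\sum_{i\in S}w_i$ and $w_+=\sum_iw_i$. Norms, distances and orthogonality refer to $\langle f,g\rangle=\sum_iw_if_ig_i$. In this geometry $y=Y/\sigma$ has identity covariance. We also write $\|f\|_1=\sum_iw_i|f_i|$. A subscript $a\in\{0,1\}$ restricts a set or vector to arm $a$.

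Let $B$ be a fixed basis of baseline functions containing an intercept, and let $\mathcal L=\operatorname{col}[B,A]$. For a split of a region $R$ with left indicator $h$, let $v$ be the residual on $R$ of $Ah$ after projection on $\mathcal L$ and $h$. Extend $v$ by zero. Eligible splits have $d=\|v\|>0$. Their contrast, target and standard error are
$$
u=v/d,\qquad \theta=\langle u,\mu\rangle/d,\qquad \omega=\sigma/d,
$$
and their score is $\langle u,Y\rangle^2$. Each of the four treatment-by-child cells $Q$ satisfies $\langle u,1_Q\rangle=\pm d$ (Nakamura, 2026, Proposition 1). In particular, $d^2\le w(Q)$.

We call the contrasts *unadjusted* when $B$ contains only the intercept. Then
$$
u=\pm d/w(Q)\ \text{ on }Q,\qquad d^{-2}=\sum_Q1/w(Q),\tag{1}
$$
with positive signs on the left-treated and right-control cells. Suppose that every distinct covariate vector has equal treated and control weight. The vector in (1) is then orthogonal to every baseline function, so all bases give these same contrasts.

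### 2.2 Growth, pruning and the selective interval

Each node has a finite candidate list determined by the design and its region. Contrasts that agree up to sign are listed once. The highest score wins, with a fixed tie rule, until a maximum depth is reached or the list is empty. An *all-midpoint search* considers every cut between adjacent observed values of each covariate, subject to a minimum cell size. Smaller values go left.

Pruning selects the smallest rooted subtree maximizing the sum of its scores minus a fixed penalty $\lambda\ge0$ per split. Thus a path is retained whenever all its scores exceed $\lambda$.

Fix a node address at depth $k$, with the root at depth zero, and put $D=k+1$. A labeled path $\gamma$ specifies the $D$ splits up to and including that node. Let $E_\gamma$ be the event that it is grown and retained, and let $u$ be its last contrast. On $E_\gamma$, define
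$$
S=\langle u,y\rangle,\qquad \mathcal J=\{t:y+(t-S)u\in E_\gamma\}.
$$
If $F_z$ is the distribution function of $N(z,1)$ restricted to $\mathcal J$, the selective interval is
$$
\mathcal C^{\rm sel}=\{z\omega:\alpha/2\le F_z(S)\le1-\alpha/2\}.
$$
We use two results of Nakamura (2026). This interval has coverage exactly $1-\alpha$ conditional on $E_\gamma$ (Theorem 2 there). Every section $\mathcal J$ has at most four boundary points (Corollary B.1 there).

### 2.3 The width problem

**Definition 1 (Conditional validity).** A possibly randomized confidence procedure $\mathcal C$ is *conditionally valid* if $\mathbb P_\mu(\theta\in\mathcal C\mid E_\gamma)\ge1-\alpha$ for every $\mu$ and every path with positive retention probability.

This definition requires no conditioning on signs or nuisance statistics. It includes all procedures valid conditional on the complete tree. The width of a set means its diameter. Our benchmark for width in standard errors is
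$$
\Lambda=\min\{2^k,\ (w_+/d^2)^{1/3}\}\ge1.\tag{2}
$$
Both $\Lambda$ and $\omega$ refer to the selected split. When $V=I$, we have $w_+=n$.

## 3 Proposed construction

Take $V=I$ and integers $N\ge1$ and $\nu\ge k$. Set
$$
K=2^k,\qquad M=K^2\nu^2,\qquad \Delta=4k/K,\qquad z_x=\{x-(K-1)/2\}\Delta.
$$
There are $K$ *reference groups*, indexed by $x=0,\ldots,K-1$, each with $2NM$ participants per arm. Two further groups, labeled $+$ and $-$, each have $2N$ participants per arm. Hence
$$
n=4N(8^k\nu^2+2).\tag{3}
$$
Control means are zero. The treatment effect is $\sigma z_x/\sqrt N$ in group $x$ and $\pm\sigma\nu/\sqrt N$ in groups $\pm$.

One covariate is the indicator of group $+$. The others encode $x$ in either of two ways.

1. The *ordinal coding* uses $x+1$ and $K-x$, giving $p=3$.
2. The *binary coding* uses an indicator for each value of each binary digit of $x$, giving at most $2k+1$ candidates per node.

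In both cases the coding variables are zero in groups $\pm$. These groups can be regarded as participants whose baseline score $x$ is missing.

The tree repeatedly halves the reference groups and attaches the missing participants to the half with the nearer estimated effect. It thereby performs a binary search on their pooled estimate. Resolving $K$ values uses $K$ reference groups, each about $K^2$ times as large as the missing groups. This accounts for the cube in (3).

## 4 Theoretical analysis

We first give the lower bound. We then describe the geometry of competing splits and use it to control the distance to the selection boundary. This yields the upper bounds and the subgroup-size threshold.

### 4.1 A lower bound for all conditionally valid procedures

**Theorem 1 (Unavoidable width).** Apply an all-midpoint search to the trial of Section 3, with either coding and any basis. Let the minimum cell size be at most $2N$, let the maximum depth exceed $k$, and let $\lambda<\sigma^2\nu^2/10$. Consider the leftmost address at depth $k$. The following statements hold as $k\to\infty$, uniformly in the other choices.

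(i) With probability tending to one, the split is retained, $N/2\le d^2\le N$, and $\big||\theta|/\omega-\nu\big|\le k+1$.

(ii) Let $\mathcal C$ be conditionally valid. For any number $b$ with $|b|\le2^k/k^2$, which may depend on the selected path,
$$
\mathbb P(\text{the split is retained and }\theta+b\omega\in\mathcal C)\ge1-\alpha-o(1).
$$
Consequently, $\mathcal C$ has width at least $2^{k+1}\omega/k^2$ with probability at least $1-2\alpha-o(1)$.

Taking $\nu=k$ gives $(n/d^2)^{1/3}\asymp k^{2/3}2^k$. Both terms in (2) are then attained up to a power of $\log n$.

*Remark 1 (Loss of power).* Take $\nu=\lfloor2^k/(2k^2)\rfloor$. By part (i), we may use $b=-\theta/\omega$ on paths of total probability tending to one. Every conditionally valid level-$\alpha$ test of $\theta=0$ therefore has power at most $\alpha+o(1)$, although the effect is exponentially many standard errors from zero. There are at most $(2K+1)^{k+1}$ possible targets, so an unconditional Bonferroni interval has width only $O(k)\omega$.

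### 4.2 Geometry of competing splits

For covariate adjustment we need to control basis functions within cells.

**Assumption 2 (Leverage).** There is $\chi\ge1$ with the following property at every node that can occur along the address. If $Q$ is a cell of a candidate, $U$ is a child of the same or another candidate, and $w(Q\cap U)\ge w(Q)/2$, then
$$
\sqrt{w(Q)}\,\max_Q|F|\le\chi\|F1_{Q\cap U}\|\qquad\text{for all }F\in\operatorname{col}(B).
$$

Unadjusted contrasts satisfy this assumption with $\chi=\sqrt2$, for every design and every $V$. It can fail for other bases, for example when a binary variable is used for both adjustment and splitting. Taking $U\supseteq Q$ and using $d^2\le w(Q)$ gives
$$
\max_i|u_i|\le\chi/d.\tag{4}
$$

A *signed candidate* is a listed contrast or its negative. Its *followed child* $C$ is the child specified by the address. At depth $k$, we designate the left child. For each signed candidate, fix a representation on its parent of the form
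$$
u=F+J1_C,\qquad F\in\mathcal L,
$$
where $J$ takes a constant value $J_a$ in arm $a$.

Let $\mathcal N_C$ be the space of vectors supported on $C$ and orthogonal to $\mathcal L$. Every later candidate along the address belongs to $\mathcal N_C$. For distinct signed candidates $u,u'$ at one node, call $f=u-u'$ a *comparison*, and put
$$
\rho(f)=\max\{\operatorname{dist}(f,\mathcal N_C),\ \operatorname{dist}(f,\mathcal N_{C'})\}.
$$
A comparison is always understood to carry its node and its two candidates. A small value of $\rho(f)$ means that it is nearly a contrast within both followed children.

**Lemma 1 (Persistent comparisons divide an arm).** Under Assumption 2, every comparison at a node $R$ satisfies
$$
\|f_a\|_1\le5\chi\sqrt{w(R_a)}\,\rho(f),\qquad a=0,1.\tag{5}
$$
In particular, $\rho(f)>0$. If $\|f_a\|\ge6\chi\sqrt D\,\rho(f)$, then
$$
J_aJ'_a<0\qquad\text{and}\qquad w(C_a\cap C'_a)\le w(R_a)/D.\tag{6}
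$$

### 4.3 Distance to the selection boundary and interval width

The next lemma bounds the total probability of thin sets by the overlap of their enlargements. The sets may be thin in different directions.

**Lemma 2 (Spreading thin sets).** Let $y$ be Gaussian with identity covariance. For finitely many $i$, take a semialgebraic set $\mathcal A_i$, a unit vector $e_i$ and $0<s_i\le1$. Suppose that $s_i|\langle e_i,x-\mathbb Ey\rangle|\le1$ on $\mathcal A_i$, and that each line parallel to $e_i$ meets $\mathcal A_i$ in length at most $b_is_i$. With $\mathcal A_i^+=\mathcal A_i+[-s_i,s_i]e_i$,
$$
\sum_i\mathbb P(y\in\mathcal A_i)\le3\sup_x\sum_ib_i1\{x\in\mathcal A_i^+\}.
$$

A *signed path* $\pi=(u_0,\ldots,u_k)$ chooses a signed candidate at each successive node. Let $\mathcal K_\pi$ be the cone on which each $u_j$ maximizes $\langle u,y\rangle$ among the signed candidates at its node. Write $u_\pi=u_k$, and let $\Lambda_\pi$ be the corresponding value of (2).

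**Proposition 1 (Distance from marked points).** Suppose that Assumption 2 holds and that lists along the address have at most $m$ candidates. For each $\pi$, let $\partial_\pi$ be a semialgebraic set meeting every line parallel to $u_\pi$ in at most four points. There is an absolute constant $C_0$ such that, for $0<\delta<1$ and
$$
\varepsilon=\delta^3\chi^{-3}(2mD)^{-C_0\sqrt D},
$$
we have
$$
\mathbb P\{y\in\mathcal K_\pi\text{ and }y+tu_\pi\in\partial_\pi\text{ for some }\pi\text{ and }|t|\le\varepsilon/\Lambda_\pi\}\le\delta.
$$

**Theorem 2 (Finite-sample width).** Suppose that Assumption 2 holds and that lists along the address have at most $m$ candidates. For every $\mu$, $V$, fixed $\lambda$ and $0<\delta<1$, the probability that the split is retained and
$$
\operatorname{width}(\mathcal C^{\rm sel})>\{1+2\log(2/\alpha)\}\,\frac{\chi^3(2mD)^{C_0\sqrt D}}{\delta^3}\,\Lambda\omega
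$$
is at most $\delta$.

A union bound over all paths would give a factor of order $m^D$. Theorem 2 reduces the exponent of $m$ to $O(\sqrt D)$. If $m$ and $\chi$ are polylogarithmic and $k\le(\log n)^{3/2}$, taking $\delta=1/\log n$ gives width at most $n^{o(1)}\Lambda\omega$. The binary coding in Theorem 1 shows that neither the base $2$ nor the exponent $1/3$ in (2) can be reduced.

### 4.4 All-midpoint search and the subgroup-size threshold

Continuous covariates can supply almost $np$ candidates. For unadjusted contrasts, the ordering of the cuts allows us to discard all but polylogarithmically many in the proof.

**Theorem 3 (All-midpoint search).** Consider unadjusted contrasts and an all-midpoint search, with $p,k\le(\log n)^{3/2}$ and $\max_iV_{ii}/\min_iV_{ii}\le n$. For every fixed $\epsilon>0$,
$$
\mathbb P\{\text{the split is retained and }\operatorname{width}(\mathcal C^{\rm sel})>n^\epsilon\Lambda\omega\}\longrightarrow0.
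$$
The convergence is uniform over designs, means, addresses and fixed penalties.

**Corollary 1 (The $n^{2/5}$ threshold).** Fix $0<\alpha<1/2$, $0<\eta<1$ and $\epsilon>0$. Consider the setting of Theorem 3 with $V=I$.

(i) The probability of retaining a split with $d^2\ge n^\eta$ whose selective interval is wider than $\sigma n^{1/3-5\eta/6+\epsilon}$ tends uniformly to zero.

(ii) There are trials with $p=3$ and $n\to\infty$ for which the following holds for every conditionally valid procedure. With probability at least $1-2\alpha-o(1)$, the split is retained, $d^2\ge n^\eta$, and the reported width is at least $\sigma n^{1/3-5\eta/6-\epsilon}$.

The exponent changes sign at $\eta=2/5$. In contrast, an interval for a prespecified split shrinks whenever $d\to\infty$.

## 5 Discussion

Within the classes covered by the upper bounds, replacing the truncated-Gaussian interval cannot improve the worst-case exponent. Conservative coverage, external randomization at the inference stage and averaging over nuisance statistics all remain subject to Theorem 1. An improvement requires changing the selection rule, restricting the mean model or weakening the coverage requirement. Fixed-penalty pruning does not increase the exponent, because it enters the upper bound only through the number of section boundary points.

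These are worst-case results, and their constants are not intended for shallow trees in small trials. The width probabilities are unconditional. They do not bound expected width or width conditional on a very rare path. We have also not proved a matching upper bound for arbitrary bases, or for general covariate adjustment combined with all midpoints of continuous covariates. Whether the cube-root rate persists there remains open.

## Appendix A. Proofs of the main results

### A.1 Proof of Theorem 1

Throughout, $k$ is sufficiently large.

*Step 1: reduce to group differences.* The design is exactly balanced, so (1) applies for every basis. For each group, let $Z$ be its treated-minus-control sample mean multiplied by $\sqrt N/\sigma$. These variables are independent, with
$$
Z_x\sim N(z_x,1/M),\qquad Z_\pm\sim N(\pm\nu,1).
$$
A score divided by $\sigma^2$ is the between-child sum of squares of the $Z$ values, with weights $M$ for reference groups and $1$ for groups $\pm$. Maximizing it is equivalent to minimizing the within-child sum of squares. Define the independent variables
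$$
T=(Z_++Z_-)/2,\qquad \zeta=\max_x|Z_x-z_x|.
$$

A *block* consists of the reference groups with specified leading binary digits. Its *span* is $[\min z_x-\Delta/2,\max z_x+\Delta/2]$. The initial span is $[-2k,2k]$.

Consider a node containing groups $\pm$ and a block of $2h$ groups. Its candidates include two *median splits*, whose left children consist of groups $\pm$ together with the lower or the upper half of the block. Every other candidate divides the block differently or leaves it intact.

Let $E_x$ be the retained-path event in which $k$ median splits lead to group $x$ and the next split isolates group $+$. Put $E=\bigcup_{|z_x|\le k}E_x$.

*Step 2: the path localizes $T$.* Attaching groups $\pm$ to a half with observed mean $\bar Z$ adds their internal sum of squares and
$$
\frac{2Mh}{Mh+2}(T-\bar Z)^2.
$$
A winning median split therefore attaches them to a half whose mean is nearest to $T$.

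If the span has length greater than $4\zeta$, the two observed means are in their true order. Their average is within $\zeta$ of the midpoint of the span. Hence $T$ lies on the followed side of that midpoint, up to an error $\zeta$.

Suppose that $E_x$ occurs, $|z_x|\le k$ and $\zeta\le k/8$. Take the first block on the path whose span has length at most $4\zeta$, or the final block if there is none. Its span contains $z_x$ and has length at most $\max(\Delta,4\zeta)\le k/2$. Both endpoints are therefore interior to $[-2k,2k]$, and were created at earlier blocks to which the preceding paragraph applies. Thus
$$
|T-z_x|\le\Delta+5\zeta.\tag{A.1}
$$

*Step 3: show that $\mathbb P(E)\to1$.* With probability tending to one,
$$
\zeta\le\Delta/32,\qquad |T|\le k/2,\qquad |Z_+-Z_--2\nu|\le\nu.
$$
For the first inequality, the failure probability is at most $K\exp(-\nu^2k^2/128)$. Work on this event, on which the $Z_x$ are in increasing order.

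Within a block of $2h$ groups, let $\delta_i$ be the mean of the top $h-i$ values minus the mean of the bottom $h+i$, for $|i|<h$. Without noise, every $\delta_i$ equals $h\Delta$. Moving the cut by $|i|$ places changes each noise average by at most $2\zeta|i|/h$. Hence
$$
|\delta_0-h\Delta|\le2\zeta,\qquad |\delta_i-\delta_0|\le4\zeta|i|/h.
$$
The median division of the block has between-child sum of squares
$$
G_0=Mh\delta_0^2/2\ge Mh^3\Delta^2/4.
$$
Among divisions with given sizes, a threshold maximizes the difference of means. A division with sizes $h\pm i$, $i\ne0$, thus has sum of squares at most
$$
G_0\Big(1-\frac{i^2}{h^2}\Big)\Big(1+\frac{|i|}{4h^2}\Big)^2
\le G_0e^{-1/(2h^2)}\le G_0\Big(1-\frac1{4h^2}\Big).
$$
A nonmedian division into equal parts has absolute mean difference at most $\delta_0-2(\Delta-2\zeta)/h$, and satisfies the same final bound. So does leaving the block intact. The median division therefore leads by at least $M\Delta^2/16=\nu^2k^2$.

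Including groups $\pm$ cannot decrease a within-child sum of squares. For a median split, it adds at most $32\nu^2$, because $|Z_\pm-\bar Z|\le4\nu$. A median split consequently wins at every ancestor, with score at least $\sigma^2(G_0-32\nu^2)\ge\sigma^2\nu^2$.

Let $x$ be the group reached. The one-sided inequalities in Step 2 give $|z_x|\le|T|+\Delta/2+\zeta\le k$. The argument for (A.1), which uses only the ancestor splits, then gives $|T-Z_x|\le2\Delta$.

At the last node, isolating $x$ has score at most $8\sigma^2\Delta^2$. On the other hand, $Z_+$ exceeds both $Z_-$ and $Z_x$ by at least $\nu/3$. Isolating group $+$ has score at least $\sigma^2\nu^2/10$ and wins. All path scores exceed $\lambda$, so $E$ occurs. On $E_x$,
$$
d^2=N\frac{M+1}{M+2},\qquad
\frac\theta\omega=\sqrt{\frac{M+1}{M+2}}\Big(\frac{Mz_x-\nu}{M+1}-\nu\Big).
$$
This proves (i).

*Step 4: change the mean.* In groups $\pm$, raise treated means and lower control means by $\sigma t/(2\sqrt N)$. The likelihood ratio of the full data is $e^{2tT-t^2}$. On $E_x$, the target changes by $-ct\omega$, where
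$$
c=M/\sqrt{(M+1)(M+2)}\in[1/2,1].
$$
For this path choose $t=-b/c$, so that $|t|\le t_0:=2K/k^2$. Put $U=T-z_x$ on $E_x$. Conditional validity at the changed mean gives
$$
\mathbb E[e^{2tU};\,E_x,\ \theta+b\omega\notin\mathcal C]\le\alpha\,\mathbb E[e^{2tU};E_x],
$$
where expectations use the original mean. Replacing the exponential by one on both sides and summing over $|z_x|\le k$ yields
$$
\mathbb P(E,\ \theta+b\omega\notin\mathcal C)\le\alpha+2\,\mathbb E[e^{2t_0|U|}-1;E].\tag{A.2}
$$

*Step 5: bound the error term.* We have $\mathbb Ee^{\sqrt M\zeta}\le4K$ and $\sqrt M\ge Kk$. By (A.1) and Jensen's inequality, the part of the last expectation with $\zeta\le k/8$ is at most
$$
e^{16/k}(4K)^{20/k^3}-1=o(1).
$$
On the remaining part, use $|U|\le|T|+k$ and independence of $T$ and $\zeta$. Its contribution is at most
$$
2K\exp\{t_0^2+2t_0k-K^2k^4/128\}=o(1).
$$
Together with (A.2) and $\mathbb P(E)\to1$, this proves the inclusion bound. Applying it at $b=\pm2^k/k^2$ proves the width bound. ∎

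### A.2 Proof of Lemma 1

Write $\rho=\rho(f)$ and $G=C\cap C'$.

*Step 1: basic inequalities.* By definition of $\rho$, the norm of $f$ outside either $C$ or $C'$ is at most $\rho$. For $\Phi\in\mathcal L$, the vector $\Phi1_C$ is orthogonal to $\mathcal N_C$. Writing $1_G=1_C-1_{C\setminus C'}$ gives
$$
\|f1_{R\setminus G}\|\le\sqrt2\rho,\qquad
|\langle f,\Phi1_G\rangle|\le2\rho\|\Phi1_C\|.\tag{A.3}
$$
On $C$ we have $f=H-J'1_{C'}$ for some $H\in\mathcal L$. Call arm $a$ *minor* if $w(G_a)\le w(C_a)/2$, and *major* otherwise.

*Step 2: a minor arm.* Since $f=H$ on $C_a\setminus C'$, Assumption 2 gives
$$
\max_{C_a}|H|\le\chi\rho/\sqrt{w(C_a)}.\tag{A.4}
$$
Apply (A.3) with $\Phi$ equal to the indicator of arm $a$. It gives
$$
|J'_a|w(G_a)\le2\rho\sqrt{w(C_a)}+w(G_a)\max_{C_a}|H|.
$$
Consequently,
$$
w(G_a)\max_{G_a}|f|\le(2+\chi)\rho\sqrt{w(C_a)}\le3\chi\rho\sqrt{w(C_a)}.\tag{A.5}
$$
Together with (A.3) and Cauchy–Schwarz, this proves (5) for a minor arm.

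*Step 3: a major arm.* Suppose that at least one arm is major. Let $\Phi\in\mathcal L$ equal $H-J'_a$ on each major arm and $H$ on the minor arm, if there is one. Let $x$ be the norm of $f$ on the union of the major sets $G_a$, where $f=\Phi$.

Assumption 2 and (A.4) give $\|\Phi1_C\|\le\chi(x+\rho)$. By (A.4) and (A.5), the minor arm contributes at most $3\chi^2\rho^2$ in absolute value to $\langle f,\Phi1_G\rangle$. Hence
$$
x^2\le2\chi\rho(x+\rho)+3\chi^2\rho^2,
$$
which implies $x\le3.5\chi\rho$. By (A.3), every major arm has $\|f_a\|\le4\chi\rho$. Cauchy–Schwarz gives (5).

*Step 4: a comparison with large norm.* Suppose that $\|f_a\|\ge6\chi\sqrt D\rho$. Step 3 shows that arm $a$ is minor, and remains so when $C$ and $C'$ are interchanged. By (A.3), $\|f1_{G_a}\|\ge5\chi\sqrt D\rho$. By (A.5),
$$
\sqrt{w(G_a)}\,\|f1_{G_a}\|\le3\chi\rho\sqrt{w(C_a)}.
$$
These inequalities prove the weight bound in (6).

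Finally, (A.4) and its counterpart for $C'$ show that $f1_{G_a}$ is within distance $\chi\rho$ of both $-J'_a1_{G_a}$ and $J_a1_{G_a}$. Its norm is at least $5\chi\rho$, so $J_aJ'_a<0$. ∎

### A.3 Proof of Lemma 2

Let $\varphi$ be the density of $y$. If $x+te_i\in\mathcal A_i$ and $|t|\le s_i$, then $x\in\mathcal A_i^+$ and $\varphi(x+te_i)\le e^{3/2}\varphi(x)$. Translation invariance and Fubini's theorem give
$$
\mathbb P(y\in\mathcal A_i)
=\int\frac1{2s_i}\int_{-s_i}^{s_i}1_{\mathcal A_i}(x+te_i)\varphi(x+te_i)\,dt\,dx
\le3b_i\,\mathbb P(y\in\mathcal A_i^+).
$$
Summing over $i$ proves the claim. ∎

### A.4 Proof of Proposition 1

Set $r=\lceil\sqrt D\rceil$, $\Gamma=(2mD)^r$, and
$$
\kappa=\frac{\delta}{8m(4m)^r},\quad
s=\frac{\kappa}{8\chi\sqrt D},\quad
\beta=\frac{\delta s}{5000m^2D\Gamma},\quad
\varepsilon_0=\frac{\delta\beta}{7000\chi^2\Gamma}.
$$
For a sufficiently large absolute $C_0$, we have $\varepsilon\le\varepsilon_0$. It suffices to prove the claim with $\varepsilon_0$.

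A *sequence* is a choice of at most $D$ successive signed candidates along the address. A *prefix* is a sequence of length $j\le k$. If it leads to a node $R$, put
$$
q_a=2^{-j}+w(R_a)/w_+.
$$

*Step 1: every sequence has few critical entries.* Call a signed candidate $u$, with followed child $C$, *critical* if some comparison $f=u-u'$ satisfies
$$
|\langle f,y\rangle|<\kappa\operatorname{dist}(f,\mathcal N_C).
$$
Fix a sequence, $r$ of its entries and one comparison for each. All later comparisons belong to the space $\mathcal N_C$ of an earlier entry. Conditional on their values, the earlier $\langle f,y\rangle$ is Gaussian with standard deviation at least $\operatorname{dist}(f,\mathcal N_C)$. All $r$ inequalities therefore hold with probability at most $\kappa^r$.

There are at most $2(2m)^D$ sequences, $2^{D-1}$ choices of entries and $(2m)^r$ choices of comparisons. The event $\Omega_1$ that every sequence has fewer than $r$ critical entries thus satisfies
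$$
\mathbb P(\Omega_1^c)\le(4m)^D(2m\kappa)^r\le\delta/4.
$$

*Step 2: count nearly winning sequences.* Call $u$ *nearly winning* if $\langle f,y\rangle\ge-\kappa\rho(f)/4$ for every $f=u-u'$. Call it *$a$-nearly winning* if the weaker inequalities
$$
\langle f,y\rangle\ge-\kappa\rho(f)/4-s\|f_a\|
$$
hold. Apply these terms to sequences entry by entry.

Two noncritical candidates at one node satisfy $|\langle f,y\rangle|\ge\kappa\rho(f)$. Hence at most one noncritical candidate is nearly winning. If two noncritical candidates are $a$-nearly winning, then
$$
\|f_a\|\ge3\kappa\rho(f)/(4s)=6\chi\sqrt D\,\rho(f).
$$
By (6), there are at most two such candidates, since their values of $J_a$ have opposite signs. Their followed children have total arm-$a$ weight at most $(1+1/D)w(R_a)$.

Give each critical entry weight $1/(2mD)$ and every other entry weight one, and multiply these weights along a sequence. The critical entries at any node have total weight at most $1/D$. On $\Omega_1$, every sequence has weight at least $1/\Gamma$. Summing level by level gives
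$$
\#\{\text{nearly winning signed paths}\}\le\Gamma(1+1/D)^D\le e\Gamma.\tag{A.6}
$$
For $a$-nearly winning prefixes, the weighted sum of $2^{-j}$ grows by a factor of at most $1+1/(2D)$ per level. The weighted sum of $w(R_a)/w_+$ grows by a factor of at most $1+2/D$. Summing over the $D$ possible lengths gives, on $\Omega_1$,
$$
\sum_{a\text{-nearly winning prefixes}}q_a\le11D\Gamma.\tag{A.7}
$$

*Step 3: exclude very close ties.* Consider all targets $u_\pi$ and all vectors $f_a/\|f_a\|$ with $f_a\ne0$. There are at most $5(2m)^{D+1}$ such unit vectors $e$. Let $\Omega_0$ be the event that each satisfies $|\langle e,y-\mathbb Ey\rangle|\le1/s$. Since $1/s\ge256m^2\sqrt D/\delta$, a Gaussian tail bound gives $\mathbb P(\Omega_0^c)\le\delta/4$.

Let $\Omega_2$ be the event that no nearly winning prefix leads to a comparison with
$$
|\langle f,y\rangle|<\beta q_a\|f_a\|\quad\text{for some }a.\tag{A.8}
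$$
Fix $a$. For each prefix and each comparison at its node with $f_a\ne0$, let $\mathcal A_i$ be the part of $\Omega_0\cap\Omega_1$ where the prefix is nearly winning and (A.8) holds for this $a$. Apply Lemma 2 with
$$
e_i=f_a/\|f_a\|,\qquad s_i=s/2,\qquad b_i=4\beta q_a/s.
$$

Suppose that several enlarged sets contain a common point. The corresponding points of the original sets differ by vectors supported on arm $a$ with norm at most $s$. All their prefixes are therefore $a$-nearly winning at any one of those points, which belongs to $\Omega_1$. Each prefix has at most $4m^2$ comparisons. Using (A.7) and summing over both arms,
$$
\mathbb P(\Omega_0\cap\Omega_1\cap\Omega_2^c)
\le2\cdot3\cdot\frac{4\beta}s\cdot4m^2\cdot11D\Gamma\le\delta/4.
$$

*Step 4: bound the effect of a target perturbation.* For a comparison, define
$$
g(f)=\max\{\rho(f),\ q_0\|f_0\|,\ q_1\|f_1\|\}.
$$
Let $u_\pi$ be any target, with information $d^2$. Cauchy–Schwarz, (4) and (5) give
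$$
|\langle f_a,u_\pi\rangle|\le\min\Big\{\|f_a\|,\ \frac{5\chi^2\sqrt{w(R_a)}\,\rho(f)}d\Big\}.
$$
The first term is at most $2^kg(f)$. The minimum is also bounded by the geometric mean with exponents $1/3$ and $2/3$, and hence by
$$
3\chi^2\Big(\frac{w_+}{d^2}\Big)^{1/3}
\Big(\frac{w(R_a)}{w_+}\|f_a\|\Big)^{1/3}\rho(f)^{2/3}
\le3\chi^2\Big(\frac{w_+}{d^2}\Big)^{1/3}g(f).
$$
Adding the two arms yields, for every comparison and every target,
$$
|\langle f,u_\pi\rangle|\le6\chi^2\Lambda_\pi g(f).\tag{A.9}
$$

*Step 5: spread the neighborhoods of the marked points.* Let $\mathcal A_\pi$ consist of the points of $\mathcal K_\pi\cap\Omega_0\cap\Omega_1\cap\Omega_2$ within distance $\varepsilon_0/\Lambda_\pi$ of $\partial_\pi$ along $u_\pi$. Apply Lemma 2 with
$$
e_\pi=u_\pi,\qquad s_\pi=\frac\beta{24\chi^2\Lambda_\pi},\qquad b_\pi=\frac{192\chi^2\varepsilon_0}\beta.
$$
Suppose that several enlarged sets contain a common point, and fix one corresponding original point $y^*$. By (A.9), each path $\pi$ involved has a point $y_\pi\in\mathcal K_\pi$ satisfying
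$$
|\langle f,y_\pi-y^*\rangle|\le\beta g(f)/2
$$
for all comparisons.

We claim that $\pi$ is nearly winning at $y^*$. Otherwise, consider its first entry that is not nearly winning. Some comparison at that entry satisfies
$$
\kappa\rho(f)/4<-\langle f,y^*\rangle\le\beta g(f)/2.
$$
Since $\beta\le\kappa/2$, the maximum defining $g(f)$ must equal $q_a\|f_a\|$ for some $a$. The preceding prefix is nearly winning, so (A.8) holds, contrary to $y^*\in\Omega_2$.

By (A.6), at most $e\Gamma$ enlarged sets contain any point. Lemma 2 gives
$$
\sum_\pi\mathbb P(y\in\mathcal A_\pi)\le576e\,\chi^2\Gamma\varepsilon_0/\beta\le\delta/4.
$$
Adding the three exceptional probabilities from Steps 1 and 3 completes the proof. ∎

### A.5 Proof of Theorem 2

For each signed path, let $\partial_\pi$ consist of the boundary points of the sections of its retained-path event along $u_\pi$. This set is semialgebraic and has at most four points on each such line, by the result cited in Section 2.2.

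On a retained path, $y$ belongs to one of the corresponding cones $\mathcal K_\pi$. Except with probability $\delta$, Proposition 1 therefore gives $[S-h,S+h]\subseteq\mathcal J$, where $h=\varepsilon/\Lambda\le1$.

Let $\Phi$ be the standard normal distribution function. Under mean $S+t$, the untruncated mass of $\mathcal J$ below $S$ is at most $\Phi(-t)$. Its mass above $S$ is at least $\Phi(h-t)-\Phi(-t)$. Thus
$$
F_{S+t}(S)\le\frac{\Phi(-t)}{\Phi(h-t)}\le e^{-ht+h^2/2},
$$
where the last inequality follows by translating the Gaussian tail integral by $h$. This is below $\alpha/2$ when $t>h^{-1}\log(2/\alpha)+h/2$. The other tail is symmetric. The width is consequently at most $\{1+2\log(2/\alpha)\}\omega/h$. ∎

### A.6 Proof of Theorem 3

Rescale $V$, $\sigma$ and $\lambda$ so that $1\le w_i\le n$. This changes neither the tree, $\Lambda$ nor $\omega$. We may assume $\epsilon\le1$. Put
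$$
b=\lceil n^{\epsilon/20}\rceil,\qquad \varrho=b^{-10},\qquad L=\lceil(\log n)^2\rceil.
$$

*Step 1: form shortlists before observing a small part of the noise.* Write $y=y'+\varrho\xi$, where $\xi$ is centered with identity covariance and $y'$ is an independent Gaussian with covariance $1-\varrho^2$ times the identity. Shortlist a signed candidate $u$ if
$$
\langle u-u',y'\rangle\ge-\varrho L\|u-u'\|
$$
for every competitor $u'$.

There are $\exp\{O((\log n)^{5/2})\}$ possible nodes and comparisons along the address. With probability tending to one, all comparisons satisfy $|\langle f,\xi\rangle|\le L\|f\|$. Every winner at $y$ is then shortlisted. We next bound the sizes of the shortlists.

*Step 2: parameterize the cuts.* Fix a node, a covariate and a sign. At cut $t$, let $l_{a,t}$ and $r_{a,t}$ be the left and right weights in arm $a$. These are monotone in $t$ and lie in $[1,n^2]$. Divide the cuts into $O(\log n)$ consecutive runs, on each of which all four weights vary by at most a factor of two.

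Fix a run, let $d$ be its largest $d_t$, and define
$$
c_{a,t}=\frac1{l_{a,t}}+\frac1{r_{a,t}},\qquad
\psi_a(t)=\frac1{r_{a,t}}-\frac1{l_{a,t}},\qquad
\psi=\psi_0+\psi_1.
$$
The function $\psi$ increases within $(-2,2)$, by at least $n^{-4}$ between distinct cuts. For nested sets $Q\subseteq Q'$,
$$
\Big\|\frac{1_Q}{w(Q)}-\frac{1_{Q'}}{w(Q')}\Big\|^2=\frac1{w(Q)}-\frac1{w(Q')}.
$$
By (1), $\|u_t/d_t-u_{t'}/d_{t'}\|^2\le2|\psi(t)-\psi(t')|$. Normalizing the two vectors gives
$$
\|u_t-u_{t'}\|\le3d\,|\psi(t)-\psi(t')|^{1/2}.\tag{A.10}
$$
Repeatedly divide $[-2,2)$ into $b$ equal subintervals. After $O(1/\epsilon)$ generations, every interval contains at most one value $\psi(t)$.

*Step 3: construct independent perturbations.* Fix an interval of length $\ell$ in this subdivision, and fix $8L+2$ of its subintervals that contain cuts of the run. Keep every other one. This gives $4L+1$ blocks of cuts separated by $4L$ gaps. A gap consists of the participants between the last cut of one block and the first cut of the next.

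Across each gap, some $\psi_a$ increases by at least $\ell/(2b)$. Choose $2L$ gaps with the same $a$ and pair them consecutively. If a gap has arm-$a$ weight $g$, the increase in $\psi_a$ is at most $4gc_{a,t}^2$, for any $t$ in the run. Each chosen gap therefore has $g\ge\ell/(8bc_{a,t}^2)$.

For a pair of gaps $P,Q$, put
$$
e=1_{P_a}/w(P_a)-1_{Q_a}/w(Q_a).
$$
Then $\|e\|\le4c_{a,t}\sqrt{b/\ell}$. By (1), $\langle u_t,e\rangle=0$ when both gaps lie on the same side of the cut. For cuts between the gaps, it equals $\pm d_tc_{a,t}$ with a common sign. Since $d_t\ge d/\sqrt2$, these cuts satisfy
$$
|\langle u_t,e\rangle|/\|e\|\ge d\sqrt{\ell/b}/6.\tag{A.11}
$$
The $L$ normalized vectors $e$ have disjoint supports and are orthonormal.

*Step 4: bound the shortlists.* Condition on the component of $y'$ orthogonal to these vectors. The maximum of $\langle u_t,y'\rangle$ over the first block is now fixed. For each pair of gaps, choose a block between them. Its maximum depends only on that pair's Gaussian coordinate. It is monotone in that coordinate, with slope bounded in absolute value from below by (A.11).

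If all the blocks contain shortlisted cuts, (A.10) puts their maxima within $3\varrho Ld\sqrt\ell$ of one another. Each of the $L$ independent coordinates must then lie in an interval of length at most $36\varrho L\sqrt b$. For large $n$, the probability is at most
$$
(18\varrho L\sqrt b)^L\le b^{-9L}.
$$
There are at most $b^{8L+2}$ choices of subintervals. A union bound over these choices and all nodes, covariates, signs, runs and intervals gives
$$
b^{2-L}\exp\{O((\log n)^{5/2})\}=o(1).
$$
Outside this event, every interval has at most $8L+1$ subintervals containing shortlisted cuts of a given run. All shortlists therefore have size at most
$$
m'=O(p\log n)(8L+1)^{O(1/\epsilon)}=(\log n)^{O(1/\epsilon)}.
$$

*Step 5: apply Proposition 1.* Condition on such a $y'$. Use as lists the splits having a shortlisted sign, and keep the marked sets of the original procedure from Section A.5. Apply Proposition 1 to $y/\varrho$ and the rescaled marked sets, with $\chi=\sqrt2$ and $\delta=1/\log n$.

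By Step 1, with probability tending to one the selected signed path belongs to these lists, and $y$ belongs to its cone for these lists. Thus, with probability tending to one, a retained split has $S$ at distance at least
$$
\varrho\,\delta^3\chi^{-3}(2m'D)^{-C_0\sqrt D}/\Lambda=n^{-\epsilon/2-o(1)}/\Lambda
$$
from the boundary of its original section. Here we used $\sqrt D\log(2m'D)=o(\log n)$. The inversion bound in Section A.5 completes the proof. ∎

### A.7 Proof of Corollary 1

When $V=I$, we have $\Lambda\omega\le\sigma n^{1/3}d^{-5/3}$. Part (i) follows from Theorem 3.

For (ii), use the ordinal coding with $\nu=k$ and $\lambda=0$. Let $N$ be the smallest integer satisfying
$$
N^{1-\eta}\ge2\{4(k^28^k+2)\}^\eta.
$$
By (3), $N/2\ge n^\eta$, $N\asymp n^\eta$ and $k=O(\log n)$. Theorem 1 gives $d^2\ge n^\eta$ and width at least
$$
\frac{2^{k+1}\sigma}{k^2\sqrt N}=\sigma n^{1/3-5\eta/6-o(1)}
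$$
with the stated probability. ∎
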